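# On the necessity of the inverse-square law for cortical magnification

Claude

*Autonomous unpublished manuscript*

Koulakov (2010) proposed that visual sampling density falls as the inverse square of eccentricity because this minimizes the number of saccades needed to reach a target. His argument compares power laws under one rule for moving the eye. Here we remove both restrictions. A retina is any sufficiently regular noisy code for the position of a static point target, and its budget is its Fisher information integrated over the visual field. The observer makes exact saccades and may use any adaptive strategy. Let $L$ be the logarithm of the ratio of field radius to foveal radius. For large $L$ and integers $T\le L^3$, we prove that the least budget allowing $T$ saccades on average is of order $T(e^{L/T}-1)^2$. When the fovea shrinks at a fixed budget $N\ge1$, or more generally with $1\le N=o(L)$, the optimal number of saccades is asymptotic to $\kappa L^2/N$ for a universal constant $\kappa$. In this limit the logarithmic allocation is forced: once its points are ranked by acuity, every asymptotically optimal retina spends equal shares of its budget on equal fractions of the range of log eccentricity. Weaker forms of this law hold for larger budgets.

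&nbsp;

The areal magnification factor of the primate visual cortex decays roughly as $E^{-2}$ with eccentricity $E$ (Daniel and Whitteridge, 1961), as it would under a complex logarithmic map (Schwartz, 1977). Several explanations start from a requirement of scale invariance (Van Essen and Anderson, 1995; Poggio et al., 2014). Koulakov (2010) started instead from a task. He fixed the number of ganglion cells, assumed a density proportional to $E^{-2\alpha}$, and let each saccade correct the error of the previous one. The search was fastest for $\alpha$ near 1.

That calculation leaves open whether the task itself selects the law. A retina could have many foveae, sharp edges, or periodic receptive fields. An observer could pool evidence over fixations and look away from the likely target on purpose. Najemnik and Geisler (2005) studied such an ideal searcher for a given retina. Cheung et al. (2017) trained a retina and a searcher together, and observed numerically that a fovea emerged.

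The closest mathematical results concern quantized control. Elia and Mitter (2001) showed that the coarsest quantizer that quadratically stabilizes a single-input linear system is logarithmic. Fagnani and Zampieri (2004) bounded the trade-off between the number of quantization cells and the convergence time. These results do not treat noisy population codes or describe all near-optimal sensors. We do both for the search task.

Take the radius of the visual field to be 1 and that of the fovea to be $r=e^{-L}$. A target at retinal position $y\in\mathbb R^2$ evokes a response with probability density $p_y$ on a standard Borel space. We call the family $(p_y)$ a *retina* if $f(y)=\sqrt{p_y}$ is a locally Lipschitz map into the Hilbert space of square-integrable functions. Its *sampling density* is the trace of the Fisher information matrix, and its *budget* is the integral of this density:

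$$J=4\left(\|\partial_1f\|^2+\|\partial_2f\|^2\right),\qquad N=\int_{\mathbb R^2}J(y)\,dy.\tag{1}$$

This budget reproduces the usual anatomical constraints. Independent Poisson neurons whose tuning curves are shifts and dilations of one shape contribute equally to $N$, whatever their widths (Zhang and Sejnowski, 1999). For them $N$ is proportional to the number of cells. For a conformal cortical map read with uniform Gaussian noise, $J$ is proportional to the magnification factor and $N$ to the cortical area.

The target $X$ is uniform in the unit disc. At time $t=0,1,\dots$ the observer fixates a point $u_t$ and receives a fresh response drawn from $p_{X-u_t}$. A *strategy* chooses $u_t$ from all earlier responses and private randomness. The number of saccades is

$$\tau=\min\{t:\ |X-u_t|\le r\}.$$

Let $S(N,L)$ be the infimum of $\mathbb E\tau$ over all strategies and all retinas of budget at most $N$. Let $N^*(T,L)$ be the infimum of the budgets that allow $\mathbb E\tau\le T$.

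**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all large $L$ and all integers $1\le T\le L^3$,*

$$c\,T(e^{L/T}-1)^2\le N^*(T,L)\le C\,T(e^{L/T}-1)^2.\tag{2}$$

*For $T\ge L$ the upper bound is achieved by a log-polar retina and a memoryless strategy. For $T\le cL$, a retina with $J=B/E^2$ on $r\le E\le1$ and $J\le B/E^2$ elsewhere needs budget at least $c(L/T)N^*(T,L)$ to achieve $\mathbb E\tau\le T$.*

In slow searches, therefore, memory and elaborate coding save only a constant factor. In fast searches the exact inverse-square profile is beaten by a retina made of $T$ nested terraces.

What must a good retina look like? Its parts can sometimes be moved apart at no cost, since the eye can aim any of them at the target. We therefore rank retinal points by acuity. Let $J^*(E)$ be the radially symmetric decreasing rearrangement of $J$. It equals $J$ whenever $J$ is a decreasing function of eccentricity. For an interval $I\subset(0,1)$, define the share of the budget in the corresponding band of log eccentricity:

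$$\nu_L(I)=\frac1N\int_{\{E=r^\theta:\ \theta\in I\}}J^*(E)\,2\pi E\,dE.$$

The density $B/E^2$ on $r\le E\le1$ has $\nu_L(I)=|I|$.

**Theorem 2.** *Let $L\to\infty$, and let $T\to\infty$ through integers with $T\le L^3$. Consider retinas of budget $O(N^*(T,L))$ that allow $\mathbb E\tau\le T$. Then $\liminf\nu_L(I)>0$ for every nonempty open interval $I\subset(0,1)$. Moreover, $J^*(E)=E^{-2+o(1)}$ at $E=r^\theta$ for every fixed $0<\theta<1$.*

The exponent $\alpha=1$ thus follows from optimality up to a constant factor. Our main result concerns retinas that also attain the best constant.

**Theorem 3.** *Let $L\to\infty$ with $N\ge1$ and $N/L\to m<\infty$. Consider any retinas of budget $N$, with any strategies, such that $\mathbb E\tau=(1+o(1))S(N,L)$.*

*(a) If $m=0$, in particular if $N$ is fixed, then*

$$S(N,L)=(\kappa+o(1))\frac{L^2}{N}\qquad\text{and}\qquad\nu_L(I)\to|I|\tag{3}$$

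*for every interval $I\subset(0,1)$. Here $0<\kappa<\infty$ is a universal constant.*

*(b) If $m>0$, then $S(N,L)/L\to\psi(m)$ for a positive convex function $\psi$. All limit points of $\nu_L(I)$ lie between $w_-|I|$ and $w_+|I|$, where $0<w_-\le w_+<\infty$ depend only on $m$.*

The reason for Eq. (3) can be seen informally. A band of logarithmic width $\ell_i$ with budget $N_i$ takes time $\kappa\ell_i^2/N_i$ to cross, and the sum of these times is least only when $N_i$ is proportional to $\ell_i$. The difficulty is that an arbitrary retina has no bands, and an arbitrary observer need not cross them in order. We show that a near-optimal search can nevertheless be cut into separate searches, one for each range of scales, whose budgets and durations add up to essentially no more than the original ones.

In conclusion, in this model the pressure to find targets quickly forces the inverse-square law, without any assumption of a power law, of symmetry, or of a particular neural code. The results are asymptotic and are not a numerical fit for the human eye, where $L\approx4.5$. We do not determine $\kappa$, and we prove exact equidistribution only for $N=o(L)$.

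**Methods**

*Preliminaries*

Write $g=\sqrt J$ and $n=L/\ln2$. The constants $c,C$ may change from line to line. Squares are parallel to the axes, and a square of *level* $j$ has side $2^{-j}$. Averages over a square $Q$ are written $\langle\cdot\rangle_Q$, $f_Q$ and $p_Q$. For $Q$ of side $\ell$ put $v(Q)=\ell^{-1}\int_Qg$. Then

$$\langle\|f-f_Q\|^2\rangle_Q\le Cv(Q)^2\le C\int_QJ.\tag{M1}$$

This is the planar Sobolev–Poincaré inequality applied to the scalar function $\|f-f_Q\|$, whose mean is at most $Cv(Q)$ by integration along segments. The total variation distance between $p_y$ and $p_{y'}$ is at most $\|f(y)-f(y')\|$. Hence also $\langle\|p_y-p_Q\|_1\rangle_Q\le Cv(Q)$.

We use four operations on retinas.

- Translation and dilation preserve the budget.
- Observing several retinas independently adds their densities.
- *Thinning* by $p$ replaces the response by a blank with probability $1-p$, and multiplies $J$ by $p$. Repeating each fixation until a response arrives gives $S(pN,L)\le S(N,L)/p$.
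- *Fading* replaces $f$ by $(f\sin\beta(y),\cos\beta(y))$, where the last coordinate is a blank. The new density is $J\sin^2\beta+4|\nabla\beta|^2$. Fading out across an annulus with radii in ratio 2 adds at most $C$ to the budget.

Suppose $|\ln N|=o(L)$ and $\nu_L\to\nu$ vaguely on $(0,1)$. If $0<a<b<1$ are not atoms of $\nu$, then

$$\frac1N\int_{\{e^{aL}\le g\le e^{bL}\}}J\ \longrightarrow\ \nu(a,b).\tag{M2}$$

Indeed, $\pi E^2J^*(E)\le N$ everywhere. The part of $r^2\le E\le1$ where $E^2J^*<N/L^2$ carries budget $O(N/L)$. On the rest of that range, $\ln\sqrt{J^*}=\ln(1/E)+o(L)$. For $E>1$ we have $J^*\le e^{o(L)}$. Finally, the part of $E<r^2$ where $J^*\le r^{-2}$ carries budget at most $\pi r^2=o(N)$.

*Three search procedures*

Identify the plane with $\mathbb C$. Let $\xi$ be a noise variable whose density has a smooth square root supported in the unit disc.

The *log-polar retina* on $a\le|y|\le b$ reports $Z=\ln y+\xi/25$ modulo $2\pi i$. It is faded out on both sides of this annulus and then thinned by $p$. Its density on the annulus is a constant multiple of $p/|y|^2$, and its budget is at most $Cp(1+\ln(b/a))$. A nonblank response satisfies $|e^Z-y|\le|y|/20$.

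The *reflex strategy* moves the eye by $e^Z$, as in Koulakov (2010), and stays still after a blank. With $a=r$ and $b=1$ it needs at most $L$ nonblank responses. Taking $p=L/T$ proves the upper bound in (2) for $T\ge L$.

For $T\le L$ put $\rho=e^{-L/T}$. *Terrace* $s$, for $0\le s<T$, reports $y+\rho^{s+1}\xi$ on $|y|\le\rho^s$ and is faded out beyond. Each terrace has budget at most $C\rho^{-2}$. Using them in turn reaches the target in $T$ saccades, which proves the remaining upper bound. Similar geometric hierarchies appear in theories of grid cells (Mathis et al., 2012; Wei et al., 2015).

The third procedure is *list search*. Suppose $X$ is within $\rho$ of one of $K$ known points, and that these points and $X$ lie in a convex set of diameter at most $b$. We claim that the log-polar retina on $10\rho\le|y|\le b$ brings the eye within $10\rho$ of $X$ after at most $\log_2K$ nonblank responses.

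Fixate the centre $u$ of a smallest closed disc containing at least half of the list, and let $d$ be its radius. Suppose $D=|X-u|>10\rho$. Any position $x$ compatible with a nonblank response satisfies $|x-X|\le(|x-u|+D)/20$, and hence $|x-X|\le2D/19$. Delete the points that are not within $\rho$ of a compatible position. The survivors lie within $D/4$ of $X$.

If $d>D/4$, fewer than half survive, by minimality of $d$. If $d\le D/4$, every point of the chosen disc is deleted. In both cases the list is at least halved. The correct point is never deleted, so the claim follows.

*Lower bound for fast searches*

Call a dyadic square of the retina *sharp* if $v(Q)>1$. For $j\ge1$ let $a_j$ be the number of dyadic squares of level $j$ with a sharp parent. On a square of level $j$, the set where $g\le2^{j-1}$ contributes at most $1/2$ to $v$. Therefore

$$a_j\le2^{j+2}\int_{\{g>2^{j-2}\}}g,\qquad\sum_ja_j\le32N.\tag{M3}$$

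A *path* is a sequence of integers $0=i_0\le j_1\le i_1\le\dots\le j_t\le i_t$. Given numbers $q_j\ge1$, its *excess* is

$$(n-i_t)_++\sum_{s=1}^tx_s,\qquad x_s=(j_s-i_{s-1}-\log_4q_{j_s})_++(i_s-j_s).$$

**Lemma 1.** *Let $\mathbb E\tau\le T$ for an integer $T\ge1$. Suppose either that $\sum a_j/q_j\le T$, or that $J\le B/|y|^2$ and all $q_j=1+B$. Then some path with $t\le T$ has excess at most $CT$. In particular,*

$$n\le\sum_{s=1}^t\log_4q_{j_s}+CT.\tag{M4}$$

*Proof.* Fix a level $i$. For a point $y$, let $Q_0$ be the largest non-sharp dyadic square of level at least $i$ containing $y$. It exists because $g$ is locally bounded. These *stopping squares* partition the plane. Let $Q_k$ be the $k$-th generation descendant of $Q_0$ containing $y$. Since $p_{Q_k}\to p_y$ in mean,

$$p_y\le p_{Q_0}+\sum_{k\ge1}|p_{Q_k}-p_{Q_{k-1}}|.\tag{M5}$$

The $k$-th term depends on $y$ only through $Q_k$. For $k\ge1$ its mass, averaged over $y\in Q_0$, is at most $C\langle v(Q_{k-1})\rangle_{Q_0}=C2^{1-k}v(Q_0)\le C2^{-k}$.

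Fix the observer's private randomness. We bound the joint density of $X$ and the first $t$ responses by a sum of terms. Each term is a function of the responses times the uniform probability density on a square, which may depend on the responses. We call the integral of the function the *weight* of the term. Initially four unit squares suffice.

Consider a term whose square has level $i$. After translation by $-u_t$, this square is covered by four dyadic squares of level $i$. Replace its uniform density by the sum of theirs, and multiply by (M5). The new terms with stopping level $j$ and generation $k$ live on squares of level $j+k$. Their total weight, relative to the old one, is at most $C2^{-k}\mu_j$. Here $\mu_j$ is $4^i$ times the area of the stopping squares of level $j$ inside the four squares, so

$$\sum_j\mu_j=4,\qquad\mu_j\le a_j4^{i-j}\quad(j>i).$$

Each term thus follows a path. Multiply its weight by $2^{x_s/2}$ at step $s$. The steps with $j-i\le\log_4q_j$ then contribute a total factor at most $C$. Call the other steps *long*. Long steps to level $j$ contribute at most

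$$Ca_j4^{i-j}\left(4^{j-i}/q_j\right)^{1/4}\le Ca_j/q_j.$$

Along a path, the long steps have strictly increasing $j$. Under the first hypothesis, the total modified weight after $t$ steps is therefore at most $C^{t+1}\prod_j(1+a_j/q_j)\le C^{t+1}e^T$. Under the second hypothesis, (M3) gives $a_j\le CB$. The left side of the last display then sums over all long steps to at most $C$, and the same bound holds.

A uniform density of level $i$ gives the event $|X-u_t|\le r$ probability at most $\min(1,\pi4^{i-n})\le\pi2^{-(n-i)_+/2}$. If every path with at most $T$ steps has excess at least $A$, it follows that

$$\mathbb P(\tau\le T)\le(T+1)\,C^{T+1}e^T2^{-A/2}.$$

Markov's inequality gives $\mathbb P(\tau\le T)\ge1/(T+1)$. Hence $A\le CT$. ∎

*Lower bound for slow searches*

For a square of side $\ell$ put $e(Q)=\ell^{-1}(\int_Qg^{4/3})^{3/2}$, so that $e(Q)\ge v(Q)^2$. By superadditivity of $x^{3/2}$, the mean of $e$ over the $4^k$ subsquares of generation $k$ is at most $2^{-k}e(Q)$.

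Let $b_j$ be the supremum of $e(Q)$ over all squares of level $j$. Let $g^*(z)$ be the decreasing rearrangement of $g$ as a function of area $z$. Hölder's inequality gives

$$b_j\le2^j\Big(\int_0^{4^{-j}}g^{*\,4/3}dz\Big)^{3/2}\le\sqrt2\int_0^{4^{-j}}g^{*\,2}\,(4^jz)^{1/4}dz,\qquad\sum_jb_j\le CN.\tag{M6}$$

**Lemma 2.** *If $\mathbb E\tau\le T\le L^3$ and $L$ is large, then $\sum_{0\le j\le n-\sqrt n}1/b_j\le C(T+L)$.*

*Proof.* Condition on $X\in[-\frac12,\frac12]^2$, so that now $\mathbb E\tau\le\pi T$. Put $H=\lceil16\pi T\rceil$. Let $Q_j$ be the dyadic subsquare of level $j$ containing $X$, and set

$$W_j(t)=\sum_{s<t}e(Q_j-u_s).$$

For a small absolute constant $\varepsilon$, let $\sigma$ be the first $t$ with $W_j(t+1)>2\varepsilon$, or $H$ if that is smaller. Then $W_j(\sigma)\le2\varepsilon$.

Compare the true run with a *blurred run*, whose responses are drawn from $p_{Q_j-u_t}$. In the blurred run, $X$ is uniform on $Q_j$ given $Q_j$ and all fixations and responses. Thus $\mathbb EW_{j+k}(\sigma)\le2^{1-k}\varepsilon$, and

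$$\mathbb P\big(W_{j+k}(\sigma)\ge\varepsilon\text{ for some }k\ge6\big)\le\tfrac1{16},\qquad\mathbb P(\tau\le\sigma)\le(H+1)\pi r^24^j\le\tfrac1{16}.$$

We transfer these bounds by a standard sequential Hellinger argument. Let $h_t=1-\int\sqrt{p_{X-u_t}\,p_{Q_j-u_t}}$. By convexity and (M1), the blurred run has $\mathbb E\sum_{t<\sigma}h_t\le C\varepsilon$.

Stop both runs at $\sigma$, or earlier if the next response would take $\sum h_t$ above $\sqrt\varepsilon$. Backward induction, using $(1-h)(1-h')\ge1-h-h'$, shows that the stopped runs have Hellinger affinity at least $1-\sqrt\varepsilon$. The blurred run stops early with probability at most $C\sqrt\varepsilon$. Hence the two joint laws of $X$ and the history up to $\sigma$ differ in total variation by at most $\sqrt2\,\varepsilon^{1/4}+C\sqrt\varepsilon$. Choose $\varepsilon$ to make this at most $1/16$.

In the true run $\mathbb P(\tau>H)\le1/16$. So with probability at least $3/4$, level $j$ is *good*, meaning that $\sigma<\tau\le H$ and $W_{j+k}(\sigma)<\varepsilon$ for all $k\ge6$.

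For a good level consider the times $t$ with $\varepsilon\le W_j(t)\le2\varepsilon$. They all precede $\tau$. There are at least $\varepsilon/b_j-1$ of them, since the increments of $W_j$ are at most $b_j$. None of them belongs to the corresponding set for a level $j+k$ with $k\ge6$. Each time is therefore counted for at most six good levels, and

$$6\tau\ge\sum_{j\text{ good}}(\varepsilon/b_j-1)_+.$$

Taking expectations proves the lemma. ∎

*Proof of Theorems 1 and 2*

Lemma 2, (M6) and the Cauchy–Schwarz inequality give $N\ge cL^2/(T+L)$. Lemma 1 with $q_j=1+32N/T$ gives $1+32N/T\ge ce^{2L/T}$. The second bound proves the lower bound in (2) when $L/T$ exceeds a large constant, and the first proves it otherwise.

For the exact inverse-square profile, Lemma 1 gives $1+B\ge ce^{2L/T}$, while its budget is at least $2\pi BL$. This completes the proof of Theorem 1.

In Theorem 2, Eq. (2) gives $|\ln N|=o(L)$. Suppose that $\nu_L(I)\to0$ along a subsequence. Choose $a<b$ and $\epsilon>0$ with $[a-\epsilon,b+\epsilon]\subset I$. Split $g$ into three parts at the values $e^{(a-\epsilon)L}$ and $e^{(b+\epsilon)L}$.

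The middle part has squared integral $o(N)$ by (M2). For $an\le j\le bn$, the low part contributes nothing to the bound (M3) and at most $Ce^{-2\epsilon L}$ to $b_j$. The high part contributes at most $4Ne^{-\epsilon L}$ and $CN^{3/2}e^{-\epsilon L}$, respectively. Applying (M3) and (M6) to the middle part gives

$$\sum_{an\le j\le bn}(a_j+b_j)=o(N).$$

Passing to a further subsequence, we may assume that $L/T$ is bounded or tends to infinity. If it is bounded, then $N=O(L^2/T)$. Lemma 2 and Cauchy–Schwarz give $L^2=o(NT)$, a contradiction.

If $L/T\to\infty$, put $q=64N/T$. Then $q\to\infty$ and $\log_4q\le n/T+O(1)$. Fix a small $\beta>0$. Take $q_j=\beta q$ for $an\le j\le bn$ and $q_j=q$ otherwise. Lemma 1 applies for large $L$.

Let $k$ be the number of steps of the resulting path with $an\le j_s\le bn$. Crossing this range requires $(b-a)n\le(k+1)\log_4q+CT$, so $k\ge(b-a-o(1))T$. Now (M4) gives

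$$n\le n+O(T)-k\log_4(1/\beta),$$

where the implied constant does not depend on $\beta$. This is impossible for small $\beta$.

Thus every band has a positive share. At $E=r^\theta$, the band $(\theta-\epsilon,\theta)$ gives $\pi E^2e^{2\epsilon L}J^*(E)\ge c_\epsilon N$. Also $\pi E^2J^*(E)\le N$. Since $\epsilon$ is arbitrary, Theorem 2 follows. ∎

*Joining searches, and existence of the optimal constant*

We call $L$ the *depth* of a search.

**Lemma 3.** *Suppose that searches of depths $L_i>4$ have budgets at most $N_i$ and mean durations $T_i$. Then for $0<p\le1$,*

$$S\Big(p\sum_i\big(N_i+CL_i^{-1/2}\big),\ \sum_i\big(L_i-2\sqrt{L_i}\big)\Big)\le\frac1p\sum_i\frac{T_i+1}{(1-e^{-\sqrt{L_i}})^2}.$$

*Proof.* Put $w=\sqrt{L_i}$. Add to retina $i$ a binary detector that always fires for $|y|\le e^{-L_i}$ and never fires for $|y|\ge e^{w-L_i}$. Taking $f=(\sin\beta,\cos\beta)$, with $\beta$ linear in $\ln|y|$ between these radii, costs $C/w$.

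Suppose the target is known to be within $e^{-w}$ of the origin. Shift the strategy by a uniform random point of the disc of radius $1-e^{-w}$. The shifted target has density at most $(1-e^{-w})^{-2}$ times the uniform density on the unit disc. The detector therefore fires within mean time $(T_i+1)(1-e^{-w})^{-2}$. At that moment the radius of uncertainty has shrunk, with certainty, by the factor $e^{L_i-2w}$.

Dilate the retinas so that each stage starts at the scale where the previous one ends. Combine them independently and thin by $p$. ∎

By Theorem 1, $S(N,L)$ is of order $L^2/N$ for $L^{-1/4}\le N=O(L)$. Hence

$$\kappa=\liminf_{L\to\infty}\ \inf_{L^{-1/4}\le N\le L}\frac{N\,S(N,L)}{L^2}$$

is positive and finite. Take a search with parameters $(N_0,L_0,T_0)$, where $L_0$ is large, $L_0^{-1/4}\le N_0\le L_0$, and $N_0T_0/L_0^2$ is close to $\kappa$.

Given $L^{-1/4}\le N=o(L)$, join $\lceil L/(L_0-2\sqrt{L_0})\rceil$ copies of it. Choose $p$ so that the budget in Lemma 3 equals $N$, which is possible for large $L$. We obtain

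$$\limsup_{L\to\infty}\frac{N\,S(N,L)}{L^2}\le\frac{(N_0+CL_0^{-1/2})(T_0+1)}{(L_0-2\sqrt{L_0})^2(1-e^{-\sqrt{L_0}})^2}.$$

The right side can be made arbitrarily close to $\kappa$. Thus $S(N,L)\sim\kappa L^2/N$ throughout this range.

For $m>0$ define $\psi(m)=\liminf S(mL,L)/L$. Joining copies in the same way, now with $p$ close to 1, shows that this is a limit. Thinning and monotonicity give $S(N,L)/L\to\psi(m)$ whenever $N/L\to m$. Joining two different searches shows that $\psi$ is convex. By Theorem 1 it is positive, tends to $\infty$ at 0, and tends to 0 at $\infty$.

In the setting of Theorem 3, define $\phi(w)=1/w$ if $m=0$ and $\phi(w)=\psi(mw)/\psi(m)$ otherwise. Put $\phi(0)=\infty$. We have shown that, for fixed $w,d>0$,

$$\frac{S\big(wdN,\,(d+o(1))L\big)}{S(N,L)}\longrightarrow d\,\phi(w).\tag{M7}$$

*Cutting a search into ranges of scale*

Take retinas and strategies as in Theorem 3, and write $T=\mathbb E\tau$, which is of order $L^2/N$. Pass to a subsequence along which $\nu_L\to\nu$ vaguely on $(0,1)$. Constants may now depend on $m$.

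**Lemma 4.** *Let $0<\theta_0<\dots<\theta_k<1$ be points that are not atoms of $\nu$, and put $I_i=(\theta_{i-1},\theta_i)$. Then*

$$\sum_i|I_i|\,\phi\big(\nu(I_i)/|I_i|\big)\le1.$$

*Proof.* Put $H=\lceil L^3\rceil$ and $\delta=L^{-5}$. By Markov's inequality, $\tau\le H$ with probability $1-o(1)$.

**Step 1: removing the fine structure.** We use Lipschitz truncation, as in Acerbi and Fusco (1984). Let $M$ be the Hardy–Littlewood maximal operator. For each $\theta$ among the $\theta_i$, put $\lambda=e^{\theta L}$ and

$$\Omega_\theta=\{Mg>\lambda\}\cup\{|y|\le r\}.$$

The weak-type inequality gives $\lambda^2|\{Mg>\lambda\}|\le C\lambda\int_{\{g>\lambda/2\}}g$. Split this integral at $g=\lambda e^{\epsilon L}$. By (M2), the bound is at most $C(\nu[\theta-\epsilon,\theta+\epsilon]+o(1))N$. Since $\theta$ is not an atom,

$$\lambda^2|\Omega_\theta|=o(N).$$

The pointwise inequality $\|f(y)-f(y')\|\le C|y-y'|(Mg(y)+Mg(y'))$ follows from its scalar version (Hajłasz, 1996) by testing against unit vectors. So $f$ is $C\lambda$-Lipschitz outside $\Omega_\theta$. By Kirszbraun's theorem, this restriction extends to the plane with the same Lipschitz constant.

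To turn the extension into a retina, fix a nonnegative unit vector $h_0$. Let $\Pi(h)$ be the normalization of the function $|h|+\big|1-\|h\|\big|\,h_0$. That function has norm at least $1/\sqrt2$, so $\Pi$ is $C$-Lipschitz. It also fixes every nonnegative unit vector.

Composing the extension with $\Pi$ gives a $C\lambda$-Lipschitz retina $f_\theta$ equal to $f$ outside $\Omega_\theta$. Its density $J_\theta=g_\theta^2$ satisfies, almost everywhere,

$$J_\theta\le J\,\mathbf 1_{\{g\le\lambda\}}+C\lambda^2\mathbf 1_{\Omega_\theta}.\tag{M8}$$

The last term has integral $o(N)$.

**Step 2: the time at which a scale is reached.** Choose a power of two $\rho_\theta\in[\delta/\lambda,2\delta/\lambda]$. Let $Q_\theta$ be the dyadic square of side $\rho_\theta$ containing $X$. We discard the event, of probability $o(1)$, that it is not inside the unit disc. Call a square of this size *marked* if at least a fraction $\delta$ of it lies in $\Omega_\theta$. Let $\sigma_\theta$ be the first $t$ for which $Q_\theta-u_t$ is marked.

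Define a *ghost run* by drawing responses from $f_\theta$ as if the target were at the centre of $Q_\theta$. In this run, $X$ is uniform on $Q_\theta$ given $Q_\theta$ and the history. The probability that $X-u_t\in\Omega_\theta$ at some time $t<\sigma_\theta$ with $t\le H$ is therefore at most $(H+1)\delta$.

Whenever $X-u_t\notin\Omega_\theta$, the true and ghost responses differ in total variation by at most $C\lambda\rho_\theta\le C\delta$. So we can couple the runs in such a way that, with probability $1-o(1)$:

- they agree up to time $\min(\sigma_\theta,H)$;
- $X-u_t\notin\Omega_\theta$ for all $t<\sigma_\theta$ with $t\le H$.

Since $\Omega_\theta$ contains the fovea, $\sigma_\theta\le\tau\le H$ with probability $1-o(1)$.

Let $a<b$ be consecutive points among the $\theta_i$. In the ghost run for $a$, the probability that $Q_b-u_t$ is marked for some $t\le H$ is at most

$$\frac{(H+1)|\Omega_b|}{\delta\rho_a^2}\le e^{-2(b-a)L+o(L)}.$$

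Hence the true run satisfies $\sigma_{\theta_0}<\dots<\sigma_{\theta_k}\le\tau\le H$ on an event $G$ of probability $1-o(1)$. Put $D_i=\sigma_{\theta_i}-\sigma_{\theta_{i-1}}$ on $G$, and $D_i=0$ otherwise. Then

$$\sum_i\mathbb ED_i\le T.\tag{M9}$$

For the next three steps fix $I_i=(a,b)$, write $D=D_i$, and fix a small $\gamma>0$.

**Step 3: removing the coarse structure.** Lay a square grid of side $\ell=\rho_a/\gamma$ over the retina $f_b$. For a grid square $P$, let $P'$ and $P''$ be the concentric squares of sides $(1+2\gamma)\ell$ and $(1+4\gamma)\ell$. By averaging over translations, we can place the grid so that

$$\sum_P\int_{P''\setminus P}J_b\le C\gamma N.$$

*Keep* $P$ if $\int_{P''}J_b>\delta^2$. At most $CN/\delta^2$ squares are kept. The union $U$ of their enlargements $P''$ thus has area at most $e^{-2aL+o(L)}$.

For each kept square take a cutoff $0\le\chi\le1$ that equals 1 on $P'$, vanishes outside $P''$, and has $|\nabla\chi|\le C/(\gamma\ell)$. Form the retina $\Pi(\bar f+\chi(f_b-\bar f))$, where $\bar f$ is the mean of $f_b$ on $P''$. This *piece* equals $f_b$ on $P'$. By (M1), its budget is at most

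$$\int_PJ_b+C\int_{P''\setminus P}J_b+C\gamma^{-2}\Big(\ell^{-1}\int_{P''}g_b\Big)^2.\tag{M10}$$

Sum (M10) over the kept squares. For every $\epsilon>0$, the part of $U$ where $g_b<e^{(a-\epsilon)L}$ carries budget $o(N)$. By (M2) and (M8), the first terms therefore sum to at most $(\nu(a,b)+o(1))N$. The second terms sum to at most $C\gamma N$.

In the third terms, split $g_b$ at $e^{(a+\epsilon)L}$. By Cauchy–Schwarz and the bounded overlap of the squares $P''$, the lower part contributes at most $C\gamma^{-2}(\nu[a-\epsilon,a+\epsilon]+o(1))N$. The upper part contributes at most $C\gamma^{-2}(\ell^{-1}Ne^{-(a+\epsilon)L})^2=o(N)$. Since $\epsilon$ is arbitrary and $a$ is not an atom, the third terms sum to $o(N)$.

Combine all the pieces independently. Add a log-polar retina on $10\rho_b\le|y|\le2\rho_a$, thinned by $p=\min(1,\gamma N/L)$. For large $L$, this new retina has budget at most

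$$(\nu(a,b)+C\gamma)N.\tag{M11}$$

**Step 4: simulating responses.** Suppose the retinal position of the target lies in a known square $V$ of side $\rho_a$. Choose a grid square $P$ meeting $V$, so that $V\subset P'$. If $P$ was kept, its piece supplies an exact response of $f_b$.

If $P$ was not kept, then $\int_VJ_b\le\delta^2$. By (M1), the means of $f_b$ over a dyadic subsquare of $V$ and over one of its children differ by at most $C\delta$. After $\lceil3L\rceil$ generations, the remaining oscillation is at most $Ce^L2^{-3L}\le C\delta$ by the Lipschitz bound. So $f_b$ oscillates by at most $CL\delta$ on $V$. In this case the observer privately draws a response for the centre of $V$.

Over $H$ fixations, the total error of this simulation is at most $CHL\delta=o(1)$ in total variation.

**Step 5: the new search.** Let a target be uniform in a square of side $\rho_a$. The goal is to fixate within $10\rho_b$ of it.

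The observer privately draws a square with the law of $Q_a$ and identifies the given square with it by translation. It privately simulates the ghost run for $a$ until time $\min(\sigma_a,H)$, which takes no saccades. It then continues the original strategy with real saccades, obtaining responses by Step 4.

This run can be coupled with the true run so that they agree until $\sigma_b$ with probability $1-o(1)$. Indeed, by Step 2 the ghost run agrees with the true run until $\sigma_a$. Also by Step 2, the true target avoids $\Omega_b$ before $\sigma_b$, so its responses are those of $f_b$. Step 4 reproduces these.

The observer does not know $\sigma_b$. Instead it lists every dyadic subsquare $Q\subset Q_a$ of side $\rho_b$ for which $Q-u_t$ has been marked so far. Each fixation adds at most $|\Omega_b|/(\delta\rho_b^2)=L^{O(1)}$ squares. From time $\sigma_b$ on, the list contains the square of the target.

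After every $\lceil\gamma T\rceil$ steps, the observer pauses and runs list search on the centres of the listed squares for $\lceil T/\sqrt L\rceil$ fixations. Since $pT\ge c\gamma L$, a pause supplies the required $O(\ln L)$ nonblank responses with probability $1-o(1)$. After $\lceil\gamma^{-3}\rceil$ pauses, the observer gives up and uses the reflex strategy from the centre of $Q_a$. This takes mean time at most $CL/p\le CT/\gamma$.

The pauses take total time $o(T)$. Outside an event of probability $o(1)$, the other steps before success or giving up number at most $D+\gamma T+2$, and the observer gives up only if $D\ge\gamma^{-2}T$. By (M9), that has probability at most $\gamma^2$. The exceptional event adds $o(T)$ to the mean. So for large $L$ the mean duration is at most $\mathbb ED+C\gamma T$.

Finally, let the target be anywhere in a disc of radius $\rho_a/L$. Shift the strategy by a uniform point of a square of side $(1-2/L)\rho_a$. As in Lemma 3, this reduces to the case just treated, at the cost of a factor $1+o(1)$ in time. After dilation we have a search of depth $\ln(\rho_a/(10L\rho_b))=(b-a+o(1))L$, with budget at most (M11).

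By (M7),

$$|I_i|\,\phi\Big(\frac{\nu(I_i)+C\gamma}{|I_i|}\Big)\le\liminf\frac{\mathbb ED_i}{T}+C\gamma.$$

Sum over $i$, use (M9), and let $\gamma\to0$. ∎

*Proof of Theorem 3*

The asymptotic formulas for $S$ were proved after Lemma 3.

The function $\phi$ is convex and positive, with $\phi(1)=1$, $\phi(0+)=\infty$ and $\phi(\infty)=0$. It therefore has a supporting line at 1 with slope $-s<0$. The function

$$\Gamma(w)=\phi(w)-1+s(w-1)$$

is nonnegative and vanishes exactly on a compact interval $[w_-,w_+]\subset(0,\infty)$. For $m=0$ we have $\Gamma(w)=(w-1)^2/w$, so $w_-=w_+=1$.

Let $\nu$ be any vague limit point of $\nu_L$. Divide $(0,1)$ into finitely many intervals $I_i$ at points that are not atoms of $\nu$, and put $w_i=\nu(I_i)/|I_i|$. Letting $\theta_0\to0$ and $\theta_k\to1$ in Lemma 4 gives $\sum|I_i|\phi(w_i)\le1$. Hence

$$0\le\sum_i|I_i|\,\Gamma(w_i)\le s\big(\nu(0,1)-1\big)\le0.$$

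It follows that $\nu(0,1)=1$ and that every $w_i$ lies in $[w_-,w_+]$. The division was arbitrary, so $\nu$ has a density between $w_-$ and $w_+$. No mass escapes to the endpoints, so $\nu_L(I)\to\nu(I)$ along the subsequence for every interval $I$. This proves (b).

For $m=0$ the only possible limit is Lebesgue measure, which proves (a). ∎
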